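# The Vanishing Regularization Limit of SPIKE: Entropy Selection by a Time-Reversible Flow for Burgers' Equation with Generic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SPIKE method of Su, Zhang and Zhao evolves a free-knot linear spline by minimizing a Tikhonov-regularized strong-form residual. Its authors left open whether it selects entropy solutions. For Burgers' equation the flow is time-reversible and conserves a quadratic energy exactly. We prove that it nevertheless converges to the entropy solution as the regularization parameter $\lambda$ tends to zero, for every fixed number $N$ of knots and almost every vector of initial nodal values. With the original penalty, convergence holds until two shocks first collide. If the penalty measures knot velocities relative to the characteristic speed, it holds on every finite time interval. Except at finitely many times, the $L^1$ error after shock formation has exact order $\sqrt\lambda$. The energy that the shocks should dissipate is stored in the amplitudes. No viscosity is added, and no knot is merged, deleted or redistributed.

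## 1. Introduction

We study the inviscid Burgers equation on $\mathbb T=\mathbb R/\mathbb Z$,
$$\partial_tu+u\,\partial_xu=0,\qquad u(\cdot,0)=u_0 .$$
Its solutions develop shocks, and an entropy condition is needed to single out the physical weak solution. The Stable Physics-Informed Kernel Evolution (SPIKE) method [14] imposes no such condition. It uses the linear spline
$$q(x,t)=\bar q+\sum_{i=1}^Na_i(t)\,\varphi(x-x_i(t)),\qquad \sum_ia_i=0,\qquad \varphi(x)=\tfrac12\{x\}^2-\tfrac12\{x\}+\tfrac1{12},$$
with constant mean $\bar q$. At each instant, $(\dot a,\dot x)$ minimizes
$$\int_{\mathbb T}|\partial_tq+q\,\partial_xq|^2\,dx+\lambda\sum_i\dot a_i^2+\lambda\sum_i\big(\dot x_i-\vartheta\,q(x_i)\big)^2 \tag{1.1}$$
subject to $\sum_i\dot a_i=0$. The case $\vartheta=0$ is the original method, with the equal weights used in its experiments. The revised version of [14] allows reference speeds for the knots, and $\vartheta=1$ takes these to be the characteristic speeds.

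### 1.1 Earlier Approaches

SPIKE is a regularized Dirac–Frenkel scheme, like the neural methods of [2, 4]. Without the penalties it is the moving finite element method [1, 12].

The paper [14] bounds the amplitudes of a two-knot example and observes its convergence numerically. It also derives the Rankine–Hugoniot speed formally, assuming that the knots at a shock form two groups. The revised version adds amplitude bounds for scalar equations and estimates in smooth regions, while its shock analysis remains formal. The general error bounds of Feischl, Lasser, Lubich and Nick [7] are governed by the size of the residual, which here diverges as $\lambda\to0$.

Strong-form minimization can have the wrong limit, as Esteve-Yagüe, Tsai and Osher show for stationary conservation laws [5]. The neural error estimates in [3, 15] put entropy inequalities into the loss. Lucier [11] obtained the rate $N^{-2}$ with linear splines moved along characteristics and an explicit treatment of shocks. Like him, we use the fact that a quadratic flux preserves piecewise linearity.

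Difference schemes without dissipation typically replace shocks by dispersive oscillations [8, 10]. Convergence of an inviscid PDE regularization, for a class of data, is proved in [13]. We know of no published convergence proof beyond shock formation for the flow (1.1).

### 1.2 Our Contribution

Fix distinct knots $\xi_1,\dots,\xi_N\in\mathbb T$, with $N\ge2$. For $v\in\mathbb R^N$, let $u_0$ be the linear spline with $u_0(\xi_i)=v_i$, and let $u$ be its entropy solution. Let $q^\lambda$ solve (1.1) with $x_i(0)=\xi_i$ and $q^\lambda(\cdot,0)=u_0$. Denote by $T_c\in(0,\infty]$ the first time at which two shocks of $u$ collide.

**Theorem 1.1.** *There is a Lebesgue null set $\mathcal Z\subset\mathbb R^N$, invariant under addition of constants, with the following property. Let $v\notin\mathcal Z$ and $T<\infty$. Assume either $\vartheta=1$, or $\vartheta=0$ and $T<T_c$. Then the following hold as $\lambda\to0$.*

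*(i) Uniformly for $t\in[0,T]$,*
$$\|q^\lambda(t)-u(t)\|_{L^1}\to0,\qquad \|q^\lambda(t)\|_{L^\infty}\le\|u_0\|_{L^\infty}+o(1),$$
$$\lambda\sum_ia_i(t)^2\to\|u_0\|_{L^2}^2-\|u(t)\|_{L^2}^2 .$$

*(ii) For all but finitely many $t\in[0,T]$, we have $\|q^\lambda(t)-u(t)\|_{L^1}=O(\sqrt\lambda)$. This order is exact if $u(t)$ has a shock. The constants depend on $t$, the knots and $v$.*

*(iii) At the same times, each shock is represented by one linear ramp. There are $n_+$ knots of positive amplitude at its left end and $n_-$ knots of negative amplitude at its right end. Each group has diameter $O(\lambda^{3/2})$. The ramp has slope $-(\Pi+o(1))/\sqrt\lambda$, where*
$$\frac{d}{dt}\Pi^2=\frac{n_+n_-}{6(n_++n_-)}\,(u_{\rm L}-u_{\rm R})^3$$
*and $u_{\rm L},u_{\rm R}$ are the states of the shock. At formation, $\Pi=0$ and $n_\pm=1$. A knot arriving from the left (right) increases $n_+$ ($n_-$) by one and leaves $\Pi$ continuous. At a collision, the values of $\Pi$, $n_+$ and $n_-$ add.*

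The initialization of [14] interpolates a given function $q_0$ at $\xi_i=i/N$ and corrects the mean. For it we obtain second-order accuracy after shocks have formed.

**Corollary 1.2.** *Let $q_0'\in BV(\mathbb T)$, let $u^*$ be the entropy solution with datum $q_0$, and suppose that $(q_0(i/N))_i\notin\mathcal Z$. If $\vartheta=0$, suppose also that $q_0'$ is monotone on each of two complementary arcs. Then, for every $T<\infty$,*
$$\limsup_{\lambda\to0}\ \sup_{t\le T}\|q^\lambda(t)-u^*(t)\|_{L^1}\le\frac{\mathrm{TV}(q_0')}{4N^2}.$$
*If $q_0$ is random and its nodal vectors have densities, the condition on the nodal values holds almost surely for all $N$ at once.*

The proof has three main ingredients.

- **Stability of a layer.** The residual on a steep ramp pushes the knots into two groups at its ends.
- **Capture of knots.** A shock can first repel an incoming knot. An approximate invariant shows that such a knot changes sign and is then absorbed.
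- **Sorting at collisions.** The knots of two colliding layers pass through each other. A Lyapunov function for the rescaled dynamics shows that they form one new ramp.

Section 2 gives the basic properties of the flow, and Section 3 describes the exact solution for generic data. Sections 4 and 5 analyze layers and their interactions. Section 6 proves the main results, and Section 7 states what remains open.

## 2. SPIKE Dynamics

Put $\varepsilon=\sqrt\lambda$, $L=\log(1/\varepsilon)$, $q=q^\lambda$ and $q_i=q(x_i)$. Positive constants $c,C$ are independent of $\varepsilon$, and $f\asymp g$ means $cg\le f\le Cg$. The symbol $o(\cdot)$ refers to $\varepsilon\to0$, uniformly on the time interval in question.

### 2.1 Optimality Conditions

Knots may coincide or cross. A *cell* is a component of the complement of the knots. Let $r=\partial_tq+q\,\partial_xq$. On each cell the quantities
$$p=\partial_xq,\qquad \dot p=\partial_x\partial_tq,\qquad s=\dot p+p^2=\partial_xr$$
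are constant. Across knot $i$, the functions $p$, $\dot p$ and $\partial_tq$ jump by $-a_i$, $-\dot a_i$ and $a_i\dot x_i$ respectively.

Since $r$ has mean zero, there is a unique periodic $D$ with $D''=r$ and $\sum_iD(x_i)=0$. This is the function $\mathfrak D$ of [14]. Because $\varphi''=1-\delta_0$, the optimality conditions of (1.1) read
$$\lambda\dot a_i=D(x_i),\qquad \lambda(\dot x_i-\vartheta q_i)=a_iD'(x_i). \tag{2.1}$$
In the sense of distributions,
$$D'''=s+\sum_iF_i\delta_{x_i},\qquad F_i=a_i(\dot x_i-q_i)=\frac{a_i^2}{\lambda}D'(x_i)-(1-\vartheta)a_iq_i . \tag{2.2}$$
On a cell $(z,z+h)$ the function $D$ is cubic, so
$$\begin{aligned} r(x)&=\frac{D'(z+h)-D'(z)}h+s\Big(x-z-\frac h2\Big),\\ D(z+h)-D(z)&=\frac h2\big(D'(z)+D'(z+h)\big)-\frac{sh^3}{12}.\end{aligned} \tag{2.3}$$

### 2.2 Energy Conservation and Reversibility

Amplitude bounds already appear in the revised version of [14]. We need the following elementary statement.

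**Proposition 2.1.** *The flow has a unique global $C^1$ solution, and*
$$\|q\|_{L^2}^2+\lambda\sum_ia_i^2\quad\text{is constant.} \tag{2.4}$$
*It is invariant under $q(x,t)\mapsto q(-x,-t)$ and under $q(x,t)\mapsto-q(-x,t)$.*

*Proof.* The normal equations are positive definite. Their coefficients are locally Lipschitz because $\varphi'\in BV$. By (2.1),
$$\frac12\frac d{dt}\|q\|^2_{L^2}=\int qD''=-\sum_ia_iD(x_i)=-\lambda\sum_ia_i\dot a_i .$$
This gives (2.4), and hence global existence. Both transformations preserve (1.1), since $\varphi$ is even. ∎

**Remark 2.2.** Reversing the solutions in Theorem 1.1 after shock formation gives solutions of the same ODE that converge to weak solutions with expansion shocks. Entropy selection therefore depends on the initial parameters, as well as on the vector field.

### 2.3 A Priori Estimates

Set $M=\|u_0\|_{L^\infty}+1$.

**Lemma 2.3.** *At any time at which $\|q\|_{L^\infty}\le M$,*
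$$\begin{gathered}|a_i|+|p|+|F_i|+|r|\le C\varepsilon^{-1},\qquad |\dot a_i|+|\dot p|\le C\varepsilon^{-3/2},\qquad \|r\|_{L^2}\le C\varepsilon^{-1/2},\\ |D(x_i)|\le C\varepsilon^{1/2},\qquad a_i^2|D'(x_i)|\le C\varepsilon .\end{gathered}\tag{2.5}$$
*On a cell of length $h$,*
$$|s|h\le p^2h+C\varepsilon^{-5/6}. \tag{2.6}$$
*If $\vartheta=1$, there is also the one-sided bound*
$$F_i\le C\varepsilon^{-5/6}. \tag{2.7}$$

*Proof.* By (2.4), $|a_i|+|p|\le C/\varepsilon$. Since $\mathrm{TV}(q)\le2NM$, it follows that $\int p^2\le C/\varepsilon$. Comparison with $\dot a=\dot x=0$ bounds the minimum of (1.1) by $C/\varepsilon$. This gives the estimates for $\|r\|_{L^2}$, $\dot a_i$ and $D(x_i)$.

On each cell, $s^2h^3\le12\|r\|^2_{L^2}$. Hence $|\dot p|\le C\varepsilon^{-1/2}$ on the longest cell, and the jump relation gives $|\dot p|\le C\varepsilon^{-3/2}$ everywhere. If $h\ge\varepsilon^{2/3}$, then $|s|h\le C\varepsilon^{-5/6}$. Otherwise $|\dot p|h\le C\varepsilon^{-5/6}$. This proves (2.6), together with $\|s\|_{L^1}\le C/\varepsilon$ and $\|s^-\|_{L^1}\le C\varepsilon^{-5/6}$.

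The measure $D'''$ has nonpositive mass on each component of $\{D'>0\}$ and nonnegative mass on each component of $\{D'<0\}$. Thus (2.2) gives
$$\sum_i\frac{a_i^2}\lambda\big(D'(x_i)\big)^\pm\le\|s^\mp\|_{L^1}+(1-\vartheta)\sum_i|a_iq_i| .$$
The bounds on $D'(x_i)$ and $F_i$ follow, including (2.7). Finally, $r$ has mean zero and total variation at most $C/\varepsilon$. ∎

## 3. Entropy Solutions with Generic Spline Data

Let $g_t(y)=y+tu_0(y)$, and let $\mathcal M(x,t)\subset\mathbb R$ be the set of minimizers of $y\mapsto\int_0^y(g_t-x)$. The Lax–Oleinik formula [6, §3.4] gives
$$u(x-,t)=u_0(\min\mathcal M),\qquad u(x+,t)=u_0(\max\mathcal M).$$
We have $g_t=x$ on $\mathcal M(x,t)$, and for fixed $t$ the convex hulls of these sets are disjoint.

Suppose $\mathcal M(x,t)$ has $\nu$ components and contains $k$ initial knots. Call $\iota(x,t)=k+\nu-2$ its *index*. Let $\mathcal Z$ be the set of $v$ for which some $a_i(0)$ vanishes, or $\sum_{x\in\mathbb T}\iota(x,t)^+\ge2$ for some $t>0$. Adding a constant to $v$ only translates $x$, so it preserves $\mathcal Z$.

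**Lemma 3.1.** *The set $\mathcal Z$ is null.*

*Proof.* The conditions $a_i(0)=0$ define hyperplanes. For any other $v\in\mathcal Z$, choose a time $t$ and one or two points $x$ whose positive indices sum to at least two. Regard $w=tv$ and these points as unknowns.

Each point gives $k+\nu-1$ equations. They are $g_t(\xi)=x$ for each knot $\xi\in\mathcal M$, and $\int_\Gamma(g_t-x)=0$ for each gap $\Gamma$ between components of $\mathcal M$. An endpoint of a gap is either a knot, which we hold fixed, or a simple root of $g_t=x$ inside a cell. The equations are therefore smooth.

We claim that their differentials are independent. The knot equations involve distinct nodal values, none at a knot inside a gap. Perturbing $g_t$ by a spline $\psi$ changes the integral over $\Gamma$ by $\int_\Gamma\psi$ to first order. It suffices to vary each such integral alone, using only knots inside gaps.

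Every gap contains at least two knots, since $g_t-x$ vanishes at its ends and takes both signs. Let $\xi$ be the first knot in $\Gamma$. If its hat function meets no other gap modulo $1$, it is the required perturbation. Otherwise the preceding knot $\xi'$ is the last knot of another gap $\Gamma'$. The hats at $\xi'$ and $\xi$ then meet only $\Gamma'$ and $\Gamma$. Their ratio is monotone, and strictly so on $(\xi',\xi)$. Hence the $2\times2$ matrix of their integrals over the two gaps is invertible. This proves the claim.

There are countably many combinatorial types. For each, the configurations lie locally in a manifold of dimension at most $N-2$. The corresponding vectors $v=w/t$ lie in countably many smooth images of manifolds of dimension at most $N-1$. ∎

From now on $v\notin\mathcal Z$. A cell of $u_0$ with slope $p_j$ that touches $\mathcal M(x,t)$ without lying in it has $1+tp_j>0$. It generates an exact solution $\ell_j$, affine in $x$ and smooth near time $t$, with slope $p_j/(1+tp_j)$.

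By upper semicontinuity of $\mathcal M$, the solution near $(x,t)$ is found by comparing at most three local minima. The cases $(k,\nu)=(0,1),(1,1),(0,2)$ are respectively a smooth point, a *kink* with nonzero slope jump, and a shock. The points of index one are the following *events*.

- **Formation**, $(k,\nu)=(2,1)$. A cell between two kinks collapses into a shock of positive strength.
- **Absorption**, $(k,\nu)=(1,2)$. A kink enters a shock.
- **Collision**, $(k,\nu)=(0,3)$. Two shocks merge.

In each case the two incoming curves meet transversally, because $u$ decreases across a shock, and one shock leaves. Events are therefore isolated. There are finitely many in $[0,T]$, and they occur at distinct times.

## 4. Shock Layers

### 4.1 Stability of a Layer

A *layer* consists of two nonempty groups of consecutive knots separated by one cell, the *ramp*. The amplitudes are positive in the left group $G_+$ and negative in the right group $G_-$. Write $n_\pm=|G_\pm|$ and $n=n_++n_-$. On the ramp, $q$ has slope $-P$, drop $J$ and mean value $\sigma$.

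For either group, let $\rho$ be its diameter and put
$$A=\min|a_i|,\qquad X=\frac{\sum a_ix_i}{\sum a_i},\qquad V=\sum|a_i|(x_i-X)^2 .$$
Note that $\rho\le2\sqrt{V/A}$.

**Lemma 4.1.** *Suppose $\|q\|_{L^\infty}\le M$, $P\asymp1/\varepsilon$ and $J\asymp1$. For each group, suppose that $\rho=o(\varepsilon)$, that $A\to\infty$, and that*
$$|p|+|r|+\varepsilon|\dot p|=o(A)\quad\text{on the adjoining outer cell.} \tag{4.1}$$
*Then each group satisfies*
$$\dot X=\sigma+o(1),\qquad \dot V\le-c\sqrt{AV}+C\varepsilon A^{-2}. \tag{4.2}$$
*Moreover,*
$$D(x_i)-D(x_j)=\frac{J^3}{12P}+o(\varepsilon)\qquad(i\in G_+,\ j\in G_-). \tag{4.3}$$

*Proof.* By (2.5), $D'=O(\varepsilon)$ at the knots of the layer. On the convex hull of a group, $D'=o(1)$ and $q$ varies by $o(1)$. The ramp has length $J/P$, and on it $s=P^2(1+o(1))$. Thus (2.3) gives (4.3).

By symmetry it suffices to prove (4.2) for $G_-$. Let $[z_-,z_+]$ be its hull. Subscripts $\pm$ on $r$ and $\dot p$ denote limits at $z_\pm$ from outside the hull. By (2.3), $r_-=\frac12PJ(1+o(1))$.

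Integrating (2.2) over the closed hull gives $\sum F_i=-\frac12PJ+o(1/\varepsilon)$. Also $\sum a_i=-P+o(1/\varepsilon)$ and
$$\Big(\sum a_i\Big)\dot X=\sum a_iq_i+\sum F_i+\sum\dot a_i(x_i-X).$$
Hence $\dot X=q(X)+J/2+o(1)=\sigma+o(1)$.

Next multiply (2.2) by $x-X$ and integrate over the hull. Integrate the $\dot p$ term by parts once more. The terms containing $\dot a_i$ cancel those in $\dot V$, and we obtain
$$\begin{aligned}\tfrac12\dot V={}&-r_-(X-z_-)-\tfrac12\dot p_-(X-z_-)^2-r_+(z_+-X)+\tfrac12\dot p_+(z_+-X)^2\\&+D'(z_+)-D'(z_-)+\int_{z_-}^{z_+}p^2(x-X)\,dx-\sum a_i(x_i-X)\big(q_i-q(X)\big).\end{aligned}$$
Let $\beta=\sum|a_i||x_i-X|$. Then $\beta\ge A\rho$ and $\beta\ge\sqrt{AV}$. Since $X$ is the barycenter, also $\beta\le C(X-z_-)/\varepsilon$.

The first two terms therefore sum to at most $-c\beta$. The next two are $o(\beta)$ by (4.1), and the last sum is $o(\beta)$. The values of $D'$ are $O(\varepsilon A^{-2})$. For $X<x<z_+$ we have $|p|(x-X)\le2\beta$, so the integral is at most $C\beta\rho/\varepsilon=o(\beta)$. This proves (4.2). ∎

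Call a layer *heavy* if all its amplitudes satisfy $|a_i|\ge c/\varepsilon$. Call it *settled* if, in addition, $V\le\varepsilon^5$ for both groups. In a settled layer $\rho=O(\varepsilon^3)$.

For a heavy layer, (4.2) shows that $\sqrt V$ decreases at a rate of at least $c\varepsilon^{-1/2}$ whenever $V\ge\varepsilon^5$. So a heavy layer with $V=o(\varepsilon)$ settles in time $o(\varepsilon)$. It stays settled as long as it is heavy and the remaining hypotheses of Lemma 4.1 hold.

### 4.2 Coupling to the Smooth Regions

We say that $q$ *tracks* $u$ at a non-event time if the knots split into *clusters*, one for each kink or shock of $u$, with these properties:

- A kink has a single knot, and a shock has a settled layer.
- Every knot is within $O(\varepsilon)$ of its kink or shock.
- Between consecutive clusters, the affine function representing $q$ differs from the corresponding $\ell_j$ by $O(\varepsilon)$.

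Tracking holds at $t=0$, and it implies $\|q-u\|_{L^1}=O(\varepsilon)$.

Consider a compact time interval that starts at a tracking time. We assume that it either contains no event, or is a short interval around one event $(x_*,t_*)$. In the second case, the knots involved in the event form a single *event cluster*, whose *site* is $x_*$. The site of any other cluster is its kink or shock.

Consecutive sites stay a fixed distance apart, so we call the cells between clusters *long*. For a small constant $h_0$ we use the continuation hypothesis

**(S)** $\|q\|_{L^\infty}\le M$, each knot is within $h_0$ of its site, and the affine function $\Lambda$ representing $q$ on each long cell is within $h_0$ of $\ell_j$ in $C^1$.

Under (S), a single-knot cluster has $|a_i|\asymp1$. Near any other site, the affine functions on the left and right long cells satisfy $\Lambda_{\rm L}-\Lambda_{\rm R}\asymp1$.

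Let $E$ be the largest $C^3$ norm of $D$ on a long cell. Let $e$ be the sum of $|D|+|D'|$ over the two outermost knots of the event cluster, with $e=0$ if there is no event. By (2.5), $E\le C\varepsilon^{-1/2}$. Hence every cluster satisfies
$$\sum_{i\in\text{cluster}}D(x_i)=\lambda(\dot p_{\rm L}-\dot p_{\rm R})=O(\varepsilon^{3/2}). \tag{4.4}$$

**Lemma 4.2.** *The following hold as long as (S) does.*

*(a) Suppose a cluster is at some time a layer with $P\ge c/\varepsilon$. Suppose that either it is heavy with $V=o(\varepsilon)$ for both groups, or it is the event cluster and both groups have $A\ge L$ and $V\le\varepsilon^2$. Then these conditions persist, and*
$$\pm\lambda\dot a_i=\frac{n_\mp}{n}\,\frac{J^3}{12P}+o(\varepsilon)\qquad(i\in G_\pm). \tag{4.5}$$
*The layer is settled after any fixed positive time, and once settled it stays settled.*

*(b) $E\le C(\varepsilon+e)$.*

*(c) Suppose $\int e\,dt=O(\varepsilon)$. Then $\Lambda-\ell_j=O(\varepsilon)$ on each long cell, and the knots outside the event cluster stay within $O(\varepsilon)$ of their sites. The knots of the event cluster are within $C\Delta+O(\varepsilon)$ of the corresponding kinks and shocks of $u$. Here $\Delta$ is the diameter of the cluster plus the diameter of that set of kinks and shocks.*

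*Proof.* For a heavy layer, (4.1) follows from $E\le C\varepsilon^{-1/2}$, and $J\asymp1$ follows from (S). Equations (4.3) and (4.4) give (4.5). Thus every $|a_i|$ increases at a rate $\asymp1/\varepsilon$. The first case of (a) follows by continuity and the discussion after Lemma 4.1.

In particular, $|D|+|D'|\le C\varepsilon$ at all knots of layers outside the event cluster. The same holds at single knots, by (4.4) and (2.5). A cubic on a long cell is controlled by its endpoint values and derivatives, which proves (b).

In the second case of (a), (2.5) gives $e\le C\varepsilon^{1/2}$. So (b) gives (4.1), and (4.5) follows as before. By (4.2), $\dot V<0$ when $V=\varepsilon^2$. The conditions therefore persist. After any fixed time the layer is heavy, and the first case applies.

For (c), the coefficients of $\Lambda$ solve the ODE expressed by $\partial_t\Lambda+\Lambda\partial_x\Lambda=r$. Its forcing has time integral $O(\varepsilon)$, so Gronwall's inequality gives $\Lambda-\ell_j=O(\varepsilon)$. This locates each single knot, as the transversal intersection of two lines.

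At any other site, let $z(t)<z'(t)$ be the midpoints between that site and its neighbors. Then
$$\frac d{dt}\int_z^{z'}(q-u)\,dx=\big[D'\big]_z^{z'}+O(\varepsilon),$$
so the integral remains $O(\varepsilon)$. Let $x_i$ be a knot of the cluster and $\bar x$ a kink or shock at the site. The same integral differs from $\int_{\bar x}^{x_i}(\ell_{\rm L}-\ell_{\rm R})\,dx$ by at most $C\Delta+O(\varepsilon)$, with $\Delta$ defined for that site. Since $\ell_{\rm L}-\ell_{\rm R}\asymp1$, and a settled layer has width $O(\varepsilon)$, the claim follows. ∎

On an interval without events, Lemma 4.2 strictly improves (S). **Tracking therefore propagates up to any time before the next event.**

## 5. Knot Dynamics at Events

**Proposition 5.1.** *Let $(x_*,t_*)$ be an event, and assume $\vartheta=1$ if it is a collision. Suppose that $q$ tracks $u$ at all times shortly before $t_*$. Then there are $K,C$ such that the following holds for every small $\tau>0$ and all sufficiently small $\varepsilon$. On $[t_*-\tau,t_*+K\tau]$,*
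$$\|q-u\|_{L^1}\le C\tau^{2/3},\qquad \|q\|_{L^\infty}\le\|u_0\|_{L^\infty}+C\tau^{2/3},$$
*and $q$ tracks $u$ at time $t_*+K\tau$.*

We choose first $h_0$, then $\tau$, then $\varepsilon$. The constants $c,C$ below do not depend on $h_0$ or $\tau$. In particular, the lower bounds for the amplitudes of incoming layers can be taken at a fixed earlier time, by (4.5). The constants in the definition of tracking may depend on $\tau$.

We shall show, as long as (S) holds, that the event cluster satisfies
$$\int e\,dt=O(\varepsilon),\qquad \text{diameter}\le C\tau^{2/3},\qquad \int_{\text{hull}}(\partial_xq)^+\,dx\le C\tau^{2/3}, \tag{5.1}$$
and that it ends as a settled layer. By Lemma 4.2(c), these bounds strictly improve (S) and imply the proposition.

### 5.1 Shock Formation

The cluster has two knots $x_1<x_2$, which bound a cell of length $h$ and slope $-P$. At time $t_*-\tau$ we have $P=1/\tau+o(1)$. The amplitudes are $a_1=P+p_{\rm L}$ and $a_2=-P-p_{\rm R}$.

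By (S), $J=Ph\asymp1$. Thus $h\ge c\varepsilon$, and the knots cannot meet. While $P\ge1/(2\tau)$, (2.5) gives $D'(x_i)=O(\varepsilon)$, and Lemma 4.2(b) gives $E=o(1)$. Therefore
$$D(x_1)=\lambda\dot P+O(\lambda),\qquad D(x_2)=-\lambda\dot P+O(\lambda).$$
Substituting these and $s=P^2-\dot P$ in (2.3) gives $(24\lambda+h^3)\dot P=J^2h\,(1+O(\varepsilon))$. Equivalently,
$$\Big(\frac{24\lambda P}{J^3}+\frac1{P^2}\Big)\dot P=1+O(\varepsilon).$$
So $P$ increases and $h\le C\tau$. Also $\int e\,dt\le C\lambda P+O(\varepsilon)=O(\varepsilon)$, which proves (5.1).

Integrate the last equation up to $t_*+\tau$. The term $P^{-2}\dot P$ contributes at most $\tau+o(1)$, so $\lambda P^2\asymp\tau$. The two knots now form a settled layer.

### 5.2 Absorption of a Knot

By symmetry, let the knot arrive from the right. Denote its amplitude by $\alpha$ and its position by $y$. Let $X$ be the barycenter of $G_-$, and put $h=y-X$. Initially $h\le C\tau$ and $\alpha=\alpha_*+O(\tau)$, where $\alpha_*\ne0$ is the amplitude of the exact kink at time $t_*$.

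We follow the motion while the layer is settled and
$$h\ge\varepsilon^{3/2},\qquad |\alpha|\le\varepsilon^{-2/5},\qquad |\alpha|h\le h_0. \tag{5.2}$$

**The reduced equations.** Let $I$ be the cell between the layer and $y$. Its slope is $p_{\rm R}+\alpha$, so its value of $s$ satisfies
$$s=\dot\alpha+\alpha(2p_{\rm R}+\alpha)+O(E). \tag{5.3}$$
Extend the cubic $D|_I$ to $X$, over a distance $O(\varepsilon^3)$. Let $\tilde D$ and $\tilde d$ be its value and derivative there. By (2.5), $\tilde d=O(\varepsilon^2)$.

Write $d=D'(y)$ and $\omega=\lambda/(\lambda+\alpha^2h)$. Note that $\omega|\alpha|\sqrt h\le\varepsilon$. Since $r(y-)=(d-\tilde d)/h+sh/2$, equation (2.2) gives
$$\begin{aligned}d&=\omega\Big(-\tfrac12sh^2+h\,r(y+)+\tilde d+(1-\vartheta)\alpha h\,q(y)\Big)\\&=-\tfrac12\omega sh^2+O(hE+\varepsilon\sqrt h).\end{aligned} \tag{5.4}$$
The first line, with (2.3), (2.6) and (5.2), shows that $r=o(1/\varepsilon)$ on $I$. So Lemma 4.1 applies to the layer.

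By (4.3), the sum of $D(x_i)$ over the layer is $n\tilde D+\kappa$, with $\kappa\asymp\varepsilon$. Equations (4.4) and (2.3) become
$$n\tilde D+\lambda\dot\alpha=-\kappa+o(\varepsilon),\qquad \tilde D=\lambda\dot\alpha+\tfrac1{12}sh^3-\tfrac12h(d+\tilde d).$$
By (5.2) and (5.3), $\lambda\dot\alpha=\lambda s+o(\varepsilon)$. Hence
$$\Big((n+1)\lambda+\tfrac n{12}(1+3\omega)h^3\Big)s=-\kappa+O(h^2E+\varepsilon h^{3/2})+o(\varepsilon).$$
Lemma 4.2(b) gives $E\le C(\varepsilon+\lambda|s|+\omega|s|h^2+hE)$. For small $h_0$ the error terms can be absorbed, and we obtain
$$-s\asymp\frac{\varepsilon}{\lambda+h^3},\qquad E+e\le C(\varepsilon+\omega|s|h^2). \tag{5.5}$$
In particular $|\dot a_i|\le C/\varepsilon$ in the layer. It therefore stays heavy, and hence settled, over times of order $\tau$.

The same jump relation, combined with $\alpha d=\lambda(\dot y-\vartheta q(y))$, gives
$$(\lambda+\alpha^2h)\dot y=(\vartheta\lambda+\alpha^2h)q(y)-\tfrac12\alpha sh^2+\alpha h\,r(y+)+\alpha\tilde d .$$
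By (4.2), $\dot X-q(y)=J/2+O(h_0)+o(1)$. Use (5.5) and the inequality $2|\alpha|\varepsilon\sqrt h\le\lambda+\alpha^2h$ to estimate the last two terms. The result is
$$(\lambda+\alpha^2h)\dot h=-b\,\alpha^2h-\tfrac12\alpha sh^2\big(1+O(\omega h)\big)+O(\lambda),\qquad b\asymp1. \tag{5.6}$$
The first term carries the knot towards the shock. The second repels it when $\alpha>0$.

**Phase I: approach.** Take a large constant $K_0$. While $|\alpha-\alpha_*|\le|\alpha_*|/2$ and $h\ge K_0\sqrt\varepsilon$, we have $|s|h\le CK_0^{-2}$. Hence $\dot h\le-c$.

By (5.3) and (5.5), $\alpha$ changes by at most $C(\tau+K_0^{-2})$ during this phase. So $h$ reaches $K_0\sqrt\varepsilon$ at a time $t_1\le t_*+C\tau$, with $\alpha=O(1)$. Up to that time, $e=O(\varepsilon)$ and $|\alpha|h\le C\tau$.

**Phase II: confinement.** Put
$$m=\frac{\alpha h^2}{\varepsilon},\qquad \Theta=m^2+\tfrac43h^3 .$$
Then $\lambda\dot\Theta=2\alpha\dot\alpha h^4+4h^2(\lambda+\alpha^2h)\dot h$. When (5.3) and (5.6) are inserted, the terms $\pm2\alpha sh^4$ cancel. What remains is $-4b\alpha^2h^3$, with an error bounded by
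$$C\big(h_0\,\alpha^2h^3+|\alpha|h^4E+\omega|\alpha||s|h^5+\lambda h^2\big).$$
Since $hE+|s|h^3\le C\varepsilon$, the second term is at most $Ch^{5/2}(\lambda+\alpha^2h)$ and the third is at most $C\lambda h^{3/2}$. Thus
$$\dot\Theta\le-c\,\frac{m^2}h+Ch^{3/2},\qquad \Theta(t_1)\le C. \tag{5.7}$$

While $|m|\ge\tau$, (5.6) gives $|\dot h|\le C/\tau$. Hence $h\le K_0\sqrt\varepsilon+C(t-t_1)/\tau$. If this lasted for a time $\varepsilon^{1/4}$, the integral of $m^2/h$ would diverge as $\varepsilon\to0$, and (5.7) would make $\Theta$ negative.

So, unless (5.2) fails earlier, there is a first time $t_2\in[t_1,t_1+\varepsilon^{1/4}]$ with $|m|\le\tau$. Up to that time $h=o(1)$, and therefore $\Theta(t_2)\le2\tau^2$. Since $\dot\Theta\le C\sqrt\Theta$, we get $\Theta\le C\tau^2$ on $[t_2,t_2+\tau]$.

In all cases, from $t_1$ until $t_2+\tau$ or the failure of (5.2),
$$|m|\le C,\qquad h\le C\tau^{2/3},\qquad (\alpha h)^2=\varepsilon|\alpha m|=o(1).$$
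Dividing (5.3) by $s$ and using (5.5) now gives
$$\dot\alpha=\big(1+O(h)+o(1)\big)s<0. \tag{5.8}$$

**Phase III: capture.** After $t_2$ we have $h^3\le C\min\{\tau^2,(\varepsilon\tau/|\alpha|)^{3/2}\}$. By (5.5) and (5.8), the time spent in (5.2) during $[t_2,t_2+\tau]$ is at most
$$C\int\frac{\lambda+h^3}{\varepsilon}\,|d\alpha|\le C\varepsilon^{3/5}+C\tau^{5/3}<\tau .$$
So the boundary of (5.2) is reached at a time $t_3\le t_*+C\tau$. There, either $h=\varepsilon^{3/2}$ or $\alpha=-\varepsilon^{-2/5}$.

The second alternative is impossible. Once $\alpha\le-\frac12\varepsilon^{-2/5}$, we have $h\le C\varepsilon^{7/10}$, and (5.6) gives $\dot h\le-c$. But $|\dot\alpha|\le C/\varepsilon$, so doubling $|\alpha|$ takes a time at least $c\varepsilon^{3/5}\gg\varepsilon^{7/10}$. Hence $h(t_3)=\varepsilon^{3/2}$.

We claim that $\alpha(t_3)\le-L$. Otherwise $|\alpha|\le L$ on $[t_1,t_3]$. Choose a subinterval on which $h$ passes from $\varepsilon^{3/5}$ to $\varepsilon L^2$ and stays between these values. On it,
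$$\int\frac{dt}h\le C\int\frac{\lambda+h^3}{\varepsilon h}\,|d\alpha|\le CL\,(L^{-2}+\varepsilon^{1/5})=o(1).$$
The middle term of (5.6) decreases $h$ only when $\alpha<0$. By (5.8), the total decrease of $\log h$ is therefore at most
$$o(1)+\Big(\frac12+o(1)\Big)\int_0^L\frac{z\,dz}{\varepsilon^{7/5}+z^2}=\Big(\frac7{20}+o(1)\Big)L .$$
The actual decrease is $(\frac8{20}+o(1))L$, a contradiction.

The first bound in (5.1) holds up to $t_3$, by (5.5) and
$$\int_{t_1}^{t_3}\omega|s|h^2\,dt\le C\int_{\mathbb R}\frac{\lambda\,d\alpha}{\lambda+\alpha^2}\le C\varepsilon .$$
The other two follow from the bounds on $h$ and $|\alpha|h$.

At time $t_3$ we count the new knot as a member of $G_-$. The enlarged group has $A\ge L$ and $V\le\varepsilon^5+|\alpha|h^2<\varepsilon^2$. Lemma 4.2(a) then preserves (5.1) and gives a settled layer after a further time $\tau$. Over the whole event, $\varepsilon P$ changes by $O(\tau)+o(1)$.

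### 5.3 Collision of Two Shocks

Here $\vartheta=1$. Let $u_{\rm m}$ be the middle state of $u$ at the collision. Let $I$ be the cell between the two layers, with length $h$ and slope $p$.

**Phase I: approach.** We follow the motion while both layers are settled and
$$h\ge\varepsilon,\qquad |p|\le\varepsilon^{-2/5},\qquad \int|p|\,dt\le1,\qquad |q-u_{\rm m}|\le h_0\ \text{ on } I.$$
At the ends of $I$ we have $D'=O(\varepsilon^3)$. By (2.3) and (2.6), Lemma 4.1 applies to both layers. So the distance $H=h+O(\varepsilon^3)$ between the two facing barycenters satisfies $\dot H\le-c$.

Let the layers have $n_1$ and $n_2$ knots. Their amplitudes sum to $p_{\rm L}-p$ and $p-p_{\rm R}$. By (4.3), $D$ equals $-\lambda\dot p/n_1+O(\varepsilon)$ at the knots of the first layer, and $\lambda\dot p/n_2+O(\varepsilon)$ at those of the second. Since $\lambda\dot p=\lambda s+o(\varepsilon)$, (2.3) gives
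$$|s|\le\frac{C\varepsilon}{\lambda+h^3}.$$
Thus $e=O(\varepsilon)$ and $|\dot a_i|\le C/\varepsilon$, and the layers stay settled.

Gronwall's inequality for $\dot p=s-p^2$ gives
$$|p|\le C\Big(1+\frac{\varepsilon}{\varepsilon^{4/3}+H^2}\Big),\qquad\text{so}\qquad |p|h+\int|p|\,dt\le C(\tau+\varepsilon^{1/3}).$$
By (2.5), the knots of a heavy layer have bounded speed. At the midpoint of $I$ we have $r=O(\varepsilon^2)$, so the value of $q$ there changes at a rate $O(|p|+\varepsilon^2)$. Hence $|q-u_{\rm m}|\le C\tau$ on $I$.

These estimates improve every assumed bound except $h\ge\varepsilon$. So $h=\varepsilon$ at a time $t_1\le t_*+C\tau$, and (5.1) holds until then.

**Phase II: the rescaled limit.** Fix a point $x^0$ in the cluster at time $t_1$, and set
$$\zeta=\frac{t-t_1}\varepsilon,\qquad y_i=\frac{x_i-x^0}\varepsilon,\qquad \hat a_i=\varepsilon a_i .$$
For the rest of this subsection, primes denote $\zeta$-derivatives. On bounded $\zeta$-intervals, and while (S) holds, (2.5) gives $\hat a_i'=O(\varepsilon^{1/2})$ and $|y_i'|\le C$.

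It suffices to prove the proposition along a subsequence of any sequence $\varepsilon\to0$. We may therefore assume that the $\hat a_i$ converge to nonzero constants and that the $y_i$ converge locally uniformly. We stop the trajectories if (S) fails. The rescaled profiles converge to
$$Q(y,\zeta)=Q_{\rm L}-\sum_i\hat a_i\,(y-y_i(\zeta))^+ .$$
The amplitudes of each original layer sum to zero. Thus $Q$ equals a constant $Q_{\rm R}<Q_{\rm L}$ to the right of all knots.

Write $Q_i=Q(y_i,\zeta)$. The one-sided bound (2.7) becomes
$$\hat a_i(y_i'-Q_i)\le0\quad\text{a.e.} \tag{5.9}$$
If $\hat a_i>0>\hat a_j$, then $(y_j-y_i)'\ge Q_j-Q_i\ge-C|y_j-y_i|$. So a positive knot that is strictly to the left of a negative knot stays strictly to its left.

Consequently, each original layer contributes a strictly negative slope on the interior of its hull, and zero slope elsewhere. Therefore $Q$ is nonincreasing. The only bounded cell on which it can be constant is the gap between the two hulls. Its length is
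$$\gamma=\Big(\min_{\text{layer }2}y_i-\max_{\text{layer }1}y_i\Big)^+ .$$
Together with $e\le C\varepsilon^{1/2}$, the monotonicity of $Q$ gives (5.1) on bounded $\zeta$-intervals. So (S) cannot fail on such an interval, and the limit exists for all $\zeta\ge0$.

**Phase III: sorting.** Consider a bounded cell of $Q$, with slope $-\hat P$ and midpoint value $\bar Q$. By (2.3) and (2.5), the residual at the midpoint of the corresponding cell of $q$ is $O(\varepsilon^2)$. Hence $\partial_\zeta Q=\hat P\bar Q$ on that cell. On the two unbounded cells, $\partial_\zeta Q=0$.

A *block* is a maximal set $B$ of coincident knots. Let its left and right cells have slopes $-P_l,-P_r$ and drops $J_l,J_r$, with zero drop for an unbounded cell. Then $\hat a_B:=\sum_B\hat a_i=P_r-P_l$. The jump of $\partial_\zeta Q$ across the block is $\sum_B\hat a_iy_i'$. Therefore
$$\sum_{i\in B}\hat a_i(y_i'-Q_i)=-\tfrac12(P_lJ_l+P_rJ_r)<0 . \tag{5.10}$$
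The inequality is strict because every knot adjoins the interior of the hull of its own layer.

For almost every $\zeta$, coincident knots have equal velocities. By (5.9) and (5.10), all amplitudes in a block then have the same sign. Substituting (5.10) in $Q_i'=P_r(Q_i-J_r/2-y_i')$ gives
$$Q_i'=\frac{P_lP_r\,(J_l+J_r)}{2\hat a_B}\qquad(i\in B). \tag{5.11}$$
If $\gamma>0$, then (5.10) shows that $-\gamma'$ is half the sum of the drops on the two cells next to the gap. Almost everywhere on $\{\gamma=0\}$, we have $\gamma'=0$.

Now define
$$W=\sum_i\operatorname{sgn}(\hat a_i)\,Q_i-\gamma .$$
The slopes of $Q$ belong to a fixed finite set. So (5.11) and the formula for $\gamma'$ give
$$W'\ge c\sum_{B}(J_l+J_r),$$
where the sum runs over all blocks except the first and the last. If there are at least three blocks, every bounded cell occurs in this sum, and $W'\ge c(Q_{\rm L}-Q_{\rm R})$.

Since $W$ is bounded above, the set of times with three or more blocks has finite measure. We can therefore choose a finite $\zeta_0$ at which there are exactly two blocks, each of one sign. The left block is positive because $Q$ is nonincreasing.

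At time $t_1+\varepsilon\zeta_0$, the cluster is thus a heavy layer with $V=o(\varepsilon)$ for both groups. Lemma 4.2(a) preserves (5.1) and settles the layer. Its numbers $n_\pm$ are the sums of those of the incoming layers. The same holds for $\varepsilon P$, up to $O(\tau)+o(1)$. This completes the proof of Proposition 5.1. ∎

## 6. Vanishing Regularization Limit

*Proof of Theorem 1.1.* Apply Lemma 4.2 between events and Proposition 5.1 at each of the finitely many events. If $\vartheta=0$, none of them is a collision, since $T<T_c$. Because $\tau$ is arbitrarily small, $q$ tracks $u$ at every non-event time in $[0,T]$. The estimates are uniform on compact intervals without events.

Letting $\varepsilon\to0$ and then $\tau\to0$ in Proposition 5.1 gives the first two assertions of (i). They imply uniform convergence in $L^2$, so the third follows from (2.4).

Tracking gives the upper bound in (ii). A function with Lipschitz constant $C/\varepsilon$ has $L^1$ distance at least $c\varepsilon$ from a fixed function with a jump. This gives the lower bound.

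The structure in (iii) is that of a settled layer. Summing (4.5) over $G_+$ gives, between events,
$$\frac d{dt}(\varepsilon P)^2=\frac{n_+n_-}{6n}\,(u_{\rm L}-u_{\rm R})^3+o(1).$$
The rules at events follow by letting $\tau\to0$ in the estimates for $\varepsilon P$ at the ends of Sections 5.1–5.3. ∎

*Proof of Corollary 1.2.* The linear interpolant has $L^1$ error at most $\mathrm{TV}(q_0')/(8N^2)$. Correcting the mean at most doubles this error, and keeps the nodal vector outside $\mathcal Z$. The $L^1$ distance between two entropy solutions does not increase in time [9]. By Theorem 1.1, it remains only to show that $T_c=\infty$ under the extra assumption for $\vartheta=0$.

At a collision at time $t$, the set $\mathcal M$ consists of three points within one period, each in a cell with $1+tp_j>0$. Each of the two gaps contains a cell with $1+tp_j<0$. So $1+tp_j$ changes sign at least four times around $\mathbb T$. The $p_j$ are cell averages of $q_0'$, so $1+tq_0'$ also changes sign at least four times. This is impossible if $q_0'$ is monotone on two complementary arcs.

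The last assertion holds because a countable union of null events is null. ∎

## 7. Conclusions

For Burgers' equation with generic spline data, vanishing Tikhonov regularization selects the entropy solution. This holds until the first shock collision with the original penalty, and on every finite time interval with characteristic reference speeds. The two-group shock structure assumed in [14] follows from the dynamics, and it accounts for the error order $\sqrt\lambda$.

The result has four limitations.

- **Collisions with $\vartheta=0$ are not covered.** The only use of $\vartheta=1$ is (2.7), which separates amplitudes of opposite signs in Section 5.3.
- **The limit $\lambda\to0$ is taken at fixed $N$.** We give no explicit relation between $\lambda$ and $N$ that ensures convergence.
- **Data in $\mathcal Z$ are excluded.** This set contains some symmetric examples, such as the unperturbed sine wave on the uniform grid.
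- **The flux is quadratic.** The proof uses the exact propagation of affine functions, so other fluxes and systems need further ideas.
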